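# Open loop control of Markov jump processes with discounted cost: lower bounds, periodicity and the exponent $n/(n+2)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a density dependent Markov jump process with $n$ species and system size $N$, controlled by finitely many actions at equally spaced stages. Zhang, Hartmann and von Kleist proved that, for a discounted cost, an optimal open loop policy of the limiting ODE is asymptotically as good as the best feedback policy. We ask how small the remaining gap can be when the noise is non-degenerate near a compact invariant set.

Suppose that the ODE has a unique optimal policy. If its preperiod and period add up to a large number $p$, then every open loop policy has a gap of at least $\exp(-Cp^{-2/n}N)$ for large $N$. If it is not eventually periodic, the gap cannot be exponentially small, and under a margin condition it exceeds $\exp(-CN^{n/(n+2)})$ for infinitely many $N$. After a random smooth perturbation of the cost, the last bound holds for every fixed policy that is not eventually periodic, without uniqueness or margin assumptions. Examples show that the first bound is sharp up to the constant $C$, and that the bound under the margin condition is sharp up to a logarithmic factor in the exponent.

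## 1. Introduction

A reaction network with large copy numbers is described well by its rate equation [11]. This suggests computing an optimal schedule for the rate equation and applying it to the jump process without taking measurements. Zhang, Hartmann and von Kleist [18] justified the procedure for controls that are switched at fixed stages. The *optimality gap* of the schedule is its excess cost over the best feedback policy. For density dependent processes they bound it by $O(N^{-1/2})$ on a finite time-horizon. For a discounted cost on an infinite time-horizon they prove that it tends to zero [18, Theorem 3.4].

The gap can be far smaller than the fluctuations. On a finite time-horizon, with finitely many controls and a unique optimal schedule, optimal feedback departs from the schedule only after a deviation of order one. The gap is then exponentially small in $N$. Since discounting suppresses late stages, one might expect the same on an infinite time-horizon.

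We show that there is an obstruction, which depends on the combinatorics of the schedule and on the number $n$ of species. Assume that the noise is non-degenerate near a compact invariant set. Let $p\le\infty$ be the preperiod plus the period of the optimal schedule.

1. If the optimal schedule is unique and $p$ is large, the gap of the best open loop policy decays at an exponential rate of at most $Cp^{-2/n}$ (Theorem 3.1). In particular, an exponentially small gap forces $p<\infty$.
2. If in addition $p=\infty$ and a margin condition holds, this gap is at least $\exp(-CN^{n/(n+2)})$ for infinitely many $N$ (Theorem 3.2). For randomly perturbed costs, the bound holds for each fixed schedule with $p=\infty$, without uniqueness or margin assumptions (Theorem 3.3).
3. The order $p^{-2/n}$ is attained, the margin condition cannot be dropped, and the exponent $n/(n+2)$ cannot be lowered. All of this happens in one network of $n$ independent birth-death processes (Theorem 4.1). With Lipschitz rates, $N^{n/(n+2)}$ is attained up to a power of $\log N$ (Theorem 4.2).

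The mechanism is as follows. Among the first $m$ states of the ODE, two lie within distance $O(m^{-1/n})$. With probability about $\exp(-CNm^{-2/n})$, the noise moves the process from the later state to the earlier one. Optimal feedback would now repeat the earlier part of the schedule, whereas the open loop policy carries on. For an aperiodic schedule and suitable $m$, the two disagree by stage $4m$, where the discount factor is $e^{-O(m)}$. The two exponents balance at $m=N^{n/(n+2)}$.

**Related work.** Polynomial error bounds for mean field approximations of Markov decision processes are given in [6] for a finite time-horizon and in [13] for discounted costs. Exponentially small gaps have been studied mainly for restless bandits, where the policies derived from the limit use feedback. Gast, Gaujal and Yan obtained them under non-degeneracy on a finite time-horizon [8], and near an attracting fixed point for average rewards [7]. Hong, Xie, Chen and Wang [9] removed the global attractor assumption and showed that local instability can prevent exponential rates. Degenerate instances with a gap of order $N^{-1/2}$ appear in [17].

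Those obstructions come from ties or from instability. Ours persists when the optimum is unique and every control contracts the state space. We are not aware of an earlier general lower bound in terms of the period of the schedule. Aperiodic optimal schedules do occur in simple discounted problems [3].

The proofs use a standard change of jump intensities [16], a variant of the Morse–Hedlund theorem [12, 1], and the isolation argument of [14]. The examples use de Bruijn sequences [5] and lattice points of Korobov type.

**Outline.** Section 2 introduces the model and the assumptions. The lower bounds are proved in Section 3, and the examples are constructed in Section 4. Section 5 discusses what remains open. Appendix A contains the proof of a probability estimate.

## 2. Mathematical setup

### 2.1. Controlled Markov jump processes

**Jump rates.** Let $\mathcal A$ be a finite set of at least two controls, and let $\mathcal L\subset\mathbb Z^n$ be a finite set of jump vectors. The normalized process $z^N(t)$ lives on $\mathbb X_N\subseteq N^{-1}\mathbb Z^n$. Under the control $\nu$ it jumps from $x$ to $x+l/N$ at rate $f^{\nu,N}(x,l)$, for $l\in\mathcal L$. We assume that it does not explode. We write $[y]_N=\lfloor Ny\rfloor/N$, with rounding in each coordinate.

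**Controls.** A control is selected at each stage $t_k=kh$ and kept until $t_{k+1}$. Put $Z_k=z^N(t_k)$. A feedback policy selects the control as a function of $k$ and $Z_k$. An open loop policy is a sequence $u=(u_0,u_1,\dots)$ in $\mathcal A$.

Let $p(u)$ be the number of distinct tails $(u_k,u_{k+1},\dots)$, $k\ge0$. If $u$ is eventually periodic, then $p(u)$ is its least preperiod plus its least period. Otherwise $p(u)=\infty$, and we call $u$ *aperiodic*. In both cases the tails with $k<p(u)$ are pairwise distinct.

**Cost functional.** Let $\beta>0$ and $\lambda=e^{-\beta h}$. A policy $\pi$ that applies the controls $\nu_k$ has the cost
$$
J_N(x,\pi)=\mathbf E^\pi_x\sum_{k\ge0}\lambda^k\Big(r(Z_k,\nu_k)+\int_{t_k}^{t_{k+1}}\phi(z^N(t),\nu_k)\,dt\Big).
$$
The value function $U_N(x)$ is its infimum over feedback policies.

### 2.2. Limiting process and standing assumptions

Let $\Omega\subset\mathbb R^n$ be a bounded open set with $\Omega\cap N^{-1}\mathbb Z^n\subseteq\mathbb X_N$. The following assumptions are in force throughout.

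**Assumption 1.** There are Lipschitz functions $\eta^\nu(\cdot,l):\Omega\to[\eta_0,\infty)$, with $\eta_0>0$, such that $f^{\nu,N}(x,l)-N\eta^\nu(x,l)$ is bounded uniformly in $N$ and $x\in\Omega\cap\mathbb X_N$. Every vector in $\mathbb Z^n$ is a sum of elements of $\mathcal L$.

The limiting ODE is $\dot{\tilde z}=F^\nu(\tilde z)$, where $F^\nu=\sum_l l\,\eta^\nu(\cdot,l)$. Its flow is denoted by $\Phi^\nu_t$. Fix $L\ge0$ such that
$$
(x-y)\cdot(F^\nu(x)-F^\nu(y))\le L|x-y|^2\qquad\text{for } x,y\in\Omega,\ \nu\in\mathcal A .
$$

**Assumption 2.** A nonempty compact set $\Omega_g\subset\Omega$ is forward invariant under every flow $\Phi^\nu_t$.

**Assumption 3.** The costs $r(\cdot,\nu)$ and $\phi(\cdot,\nu)$ are bounded on $\mathbb R^n$ and Lipschitz on $\Omega$.

These conditions imply those of [18, Theorem 3.4]. The main additions are compactness and the non-degeneracy of the noise.

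Fix $\gamma>0$ such that $\Omega$ contains the closed $2\gamma$-neighbourhood of $\Omega_g$. By comparing volumes, there is $D\ge1$ such that
$$
\text{among any } m\ge2 \text{ points of } \Omega_g, \text{ two are within distance } Dm^{-1/n}. \tag{2.1}
$$

### 2.3. The optimality gap

Fix $z\in\Omega_g$ and, for large $N$, initial states $z_N\in\mathbb X_N$ with $|z_N-z|\le N^{-1/2}$. For an open loop policy $v$, put
$$
\Delta_N(v)=J_N(z_N,v)-U_N(z_N),\qquad \Delta_N=\inf_v\Delta_N(v).
$$
A lower bound for $\Delta_N$ therefore covers open loop policies that are tuned to $N$.

The loss from using the control $\nu$ once at the state $x$ is
$$
A_N(x,\nu)=r(x,\nu)+\mathbf E^\nu_x\Big[\int_0^h\phi(z^N(t),\nu)\,dt+\lambda U_N(Z_1)\Big]-U_N(x).
$$
The function $U_N$ is the unique bounded solution of the Bellman equation [15], so $A_N\ge0$. Telescoping gives the standard identity
$$
\Delta_N(v)=\sum_{k\ge0}\lambda^k\,\mathbf E^v_{z_N}A_N(Z_k,v_k). \tag{2.2}
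$$

Define $\widetilde J$, $\widetilde U$ and $\widetilde A$ on $\Omega_g$ in the same way for the ODE. The *trajectory* of an open loop policy $u$ is given by $\tilde z_0=z$ and $\tilde z_{k+1}=\Phi^{u_k}_h(\tilde z_k)$. We call $u$ *uniquely optimal* if it is the only minimizer of $\widetilde J(z,\cdot)$. In that case
$$
\widetilde A(\tilde z_k,\nu)>0\qquad\text{for all } k\ge0,\ \nu\ne u_k. \tag{2.3}
$$
Otherwise, using $\nu$ at stage $k$ and continuing optimally would give a second minimizer.

The positive constants $c,C$ do not depend on $N$ and may change from line to line.

## 3. Asymptotic analysis of the optimality gap

We first show that every near return of the trajectory, followed by a different sequence of controls, gives a lower bound for the gap. We then find such returns by counting. Finally we treat perturbed costs.

### 3.1. Near returns of the limiting trajectory

A *chain* for the open loop policy $v$ is a sequence $y_0=z,y_1,\dots,y_m$ with $y_k\in\Omega_g$ for $k<m$. Its *defects* are $e_k=y_{k+1}-\Phi_h^{v_k}(y_k)$, and its *energy* is $\mathcal E=\sum_{k<m}|e_k|^2$.

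**Lemma 3.1.** *There are positive constants $R_0,\delta_0,C_0,N_0$, independent of $z$, $\beta$ and the costs, with the following property. If $N\ge N_0$ and all defects of a chain for $v$ have norm at most $\delta_0$, then*
$$
\mathbf P^v\big(|Z_m-y_m|\le R_0N^{-1/2}\big)\ge e^{-C_0(m+N\mathcal E)}. \tag{3.1}
$$
*If $m\ge1$, then also*
$$
\mathbf P^v\big(Z_m=[y_m]_N\big)\ge N^{-C_0}e^{-C_0(m+N\mathcal E)}. \tag{3.2}
$$

The proof is in Appendix A. It needs no stability of the ODE.

The next lemma quantifies the convergence in [18, Theorem 3.4]. Its dependence on $\beta/L$ is familiar from deterministic control [2].

**Lemma 3.2.** *Let $0<\theta\le1$ and $\theta L<\beta$. For large $N$, all $y\in\Omega_g$ and all $x\in\mathbb X_N$ with $|x-y|\le R_0N^{-1/2}$,*
$$
|A_N(x,\nu)-\widetilde A(y,\nu)|\le CN^{-\theta/2}\qquad\text{for every }\nu\in\mathcal A .
$$

*Proof.* Run any feedback policy from $x$. Let $\tilde z(t)$ solve the ODE from $y$ with the controls that this policy actually selects. Put $e(t)=z^N(t)-\tilde z(t)$, and let $\tau$ be the first time at which $|e|\ge\gamma$. Dynkin's formula gives
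$$
\mathbf E|e(t\wedge\tau)|^2\le|x-y|^2+\int_0^t\big(2L\,\mathbf E|e(t'\wedge\tau)|^2+C/N\big)\,dt' .
$$
Hence $\mathbf E|e(t\wedge\tau)|^2\le C(1+t)e^{2Lt}/N$.

At time $t$, the values of $r$ and $\phi$ along the two paths differ by at most $C|e(t\wedge\tau)|^\theta$. This follows from Lipschitz continuity if $t<\tau$, and from boundedness otherwise. The expected total costs thus differ by at most
$$
CN^{-\theta/2}\sum_{k\ge0}(1+k)^{\theta/2}e^{(\theta L-\beta)kh}\le CN^{-\theta/2}.
$$

The cost along $\tilde z$ is always at least $\widetilde U(y)$, with equality for an optimal open loop policy of the ODE. Therefore $|U_N(x)-\widetilde U(y)|\le CN^{-\theta/2}$. The same argument, restricted to policies that begin with $\nu$, compares $A_N(x,\nu)+U_N(x)$ with $\widetilde A(y,\nu)+\widetilde U(y)$. ∎

**Lemma 3.3.** *Let $u$ be an open loop policy, $N\ge N_0$ and $0<\delta\le\delta_0/2$. Suppose that $j<k$, that $|\tilde z_j-\tilde z_k|\le\delta$, and that $i\ge0$ is the least index with $u_{j+i}\ne u_{k+i}$. Put $M=k+i$.*

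*Suppose further that there are $g>0$ and points $y_0=z,y_1,\dots,y_M$ with $|y_s-\tilde z_s|\le\delta$, such that for every $s\le M$,*
$$
A_N(x,\nu)\ge g\qquad\text{whenever } |x-y_s|\le R_0N^{-1/2} \text{ and } \nu\ne u_s . \tag{3.3}
$$
*Then $\Delta_N\ge g\,\lambda^M e^{-C_0(M+4N\delta^2)}$.*

*Proof.* Let $v$ be any open loop policy. Suppose that it first differs from $u$ at a stage $s\le M$. Then $\tilde z_0,\dots,\tilde z_{s-1},y_s$ is a chain for $v$ with energy at most $\delta^2$. By (3.1) and (3.3), the term with index $s$ in (2.2) satisfies the claimed bound.

Otherwise $v_s=u_s$ for all $s\le M$. Since $u_{k+s}=u_{j+s}$ for $0\le s<i$, the sequence
$$
\tilde z_0,\dots,\tilde z_{k-1},\ \tilde z_j,\tilde z_{j+1},\dots,\tilde z_{j+i} \tag{3.4}
$$
is a chain for $v$ with $M$ steps. One defect equals $\tilde z_j-\tilde z_k$, and the others vanish. Replace its last point by $y_{j+i}$. The defects are then at most $2\delta$ in norm, and the energy is at most $4\delta^2$.

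At stage $M$ the policy $v$ applies $u_{k+i}$, which differs from $u_{j+i}$. By (3.1), and by (3.3) with $s=j+i$, the term with index $M$ in (2.2) satisfies the bound. ∎

### 3.2. Exponential rates and the period

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold. There are constants $C$ and $p_0$, independent of $z$, $\beta$ and the costs, such that every uniquely optimal policy $u$ with $p(u)\ge p_0$ satisfies*
$$
\limsup_{N\to\infty}\ \frac1N\log\frac1{\Delta_N}\le C\,p(u)^{-2/n}. \tag{3.5}
$$
*The right side is zero if $u$ is aperiodic.*

*Consequently, if $u$ is uniquely optimal and $\Delta_N\le e^{-aN}$ for some $a>0$ and infinitely many $N$, then $u$ is eventually periodic and $p(u)\le\max\{p_0,(C/a)^{n/2}\}$.*

*Proof.* Choose an integer $p_0\ge2$ with $Dp_0^{-1/n}\le\delta_0/2$. Let $m$ be an integer with $p_0\le m\le p(u)$, and put $\delta=Dm^{-1/n}$. By (2.1), there are $0\le j<k<m$ with $|\tilde z_j-\tilde z_k|\le\delta$. The tails at $j$ and $k$ are distinct. So the numbers $i$ and $M$ in Lemma 3.3 are finite, and they do not depend on $N$.

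Take $y_s=\tilde z_s$. By (2.3) and Lemma 3.2, condition (3.3) holds for all large $N$ with a fixed $g>0$. Lemma 3.3 bounds the left side of (3.5) by $4C_0D^2m^{-2/n}$. Take $m=p(u)$ if this is finite, and let $m\to\infty$ otherwise. ∎

### 3.3. Aperiodic policies

For an aperiodic policy, Theorem 3.1 gives $\Delta_N\ge e^{-o(N)}$. Uniqueness alone gives nothing more, by Theorem 4.1(2), because a wrong control may be extremely cheap. Either of the following conditions excludes this. The first concerns only the ODE.

**(M) Margin condition.** There are $c>0$ and an exponent
$$
0<q<\tfrac{n+2}{2}\min\{1,\beta/L\} \tag{3.6}
$$
with the following property. For every integer $s\ge1$ and every $0<\delta\le s^{-1/n}$, some $y\in\Omega_g$ with $|y-\tilde z_s|\le\delta$ satisfies $\widetilde A(y,\nu)\ge c\delta^q$ for all $\nu\ne u_s$. Here $\beta/0=\infty$.

**(T) No near ties.** For all large $N$ and all $s\le4N^{n/(n+2)}$, at most one control $\nu$ satisfies
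$$
A_N([\tilde z_s]_N,\nu)<\exp(-N^{n/(n+2)}).
$$

**Remark 3.1.** Condition (M) allows the trajectory to come arbitrarily close to a switching surface. Suppose that $\mathcal A=\{0,1\}$, that $u$ is optimal, and that the closure of its trajectory lies in the interior of $\Omega_g$. Put $G=\widetilde A(\cdot,1)-\widetilde A(\cdot,0)$. Assume that, near each of its zeros in this closure, $G$ increases at a rate bounded below along some fixed direction. Moving along or against that direction, and using compactness, gives the property in (M) with $q=1$. This exponent satisfies (3.6) when $\beta>2L/(n+2)$.

We also need to know how soon distinct tails disagree. The following is a weak form of a result of Bugeaud and Kim [1]. We include a proof.

**Lemma 3.4.** *If $u$ is aperiodic, then infinitely many $m$ have the following property: for all $1\le j<k\le m$ there is $0\le i<3m$ with $u_{j+i}\ne u_{k+i}$.*

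*Proof.* Suppose that the property fails for every $m\ge m_0$. Then each such $m$ has a number $1\le d_m<m$ with
$$
u_s=u_{s+d_m}\qquad\text{for } m\le s\le3m. \tag{3.7}
$$
Put $d=d_{m_0}$, and let $s\ge m_0$ be the least index with $u_s\ne u_{s+d}$. It exists by aperiodicity, and $s>3m_0$.

Take $m=\lfloor s/2\rfloor\ge m_0$. Both $s-d_m$ and $s-d_m+d$ lie in $[m,3m]$. By (3.7) and the minimality of $s$,
$$
u_s=u_{s-d_m}=u_{s-d_m+d}=u_{s+d},
$$
which is a contradiction. ∎

**Theorem 3.2.** *Suppose that Assumptions 1–3 hold, and let $u$ be aperiodic.*

1. *If $u$ is uniquely optimal and satisfies (M), then there is $C$ such that*
$$
\Delta_N\ge\exp\big(-CN^{n/(n+2)}\big)\qquad\text{for infinitely many } N .
$$
2. *If $u$ satisfies (T), then the same bound holds for $\Delta_N(u)$.*

*Proof.* Let $m$ be large and as in Lemma 3.4, and put $N=\lceil m^{(n+2)/n}\rceil$. Then
$$
m\le N^{n/(n+2)},\qquad Nm^{-2/n}\le2m. \tag{3.8}
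$$
By (2.1), there are $1\le j<k\le m$ with $|\tilde z_j-\tilde z_k|\le\delta:=Dm^{-1/n}$. Let $i$ be the least index with $u_{j+i}\ne u_{k+i}$. Then $M=k+i<4m$.

1. By (3.6), we can choose $\theta\le1$ with $\theta L<\beta$ and $q<\theta(n+2)/2$. For $1\le s\le M$, let $y_s$ be the point given by (M) for the radius $(4m)^{-1/n}$. Put $y_0=z$.

   The error in Lemma 3.2 is
   $$
   O\big(m^{-\theta(n+2)/(2n)}\big)=o(m^{-q/n}).
   $$
   Hence (3.3) holds for large $m$ with $g=\frac c2(4m)^{-q/n}$, where (2.3) is used for $s=0$. Lemma 3.3 and (3.8) give
   $$
   \Delta_N\ge g\,\lambda^{4m}e^{-C_0(4+8D^2)m}\ge e^{-Cm}\ge\exp\big(-CN^{n/(n+2)}\big).
   $$

2. Put $x=[\tilde z_{j+i}]_N$. Apply (3.2) to the chain $\tilde z_0,\dots,\tilde z_{j+i}$ and to the chain (3.4). By (3.8),
   $$
   \mathbf P^u(Z_{j+i}=x)\ge e^{-Cm},\qquad \mathbf P^u(Z_{k+i}=x)\ge e^{-Cm}.
   $$
   The policy applies different controls at these two stages. By (T), one of them has a loss of at least $\exp(-N^{n/(n+2)})$ at $x$. The corresponding term of (2.2) gives the claim. ∎

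### 3.4. Perturbed costs

Condition (T) can be enforced by an arbitrarily small smooth perturbation. Let $\psi$ be a smooth function that equals $1$ on $[-\frac12,\frac12]^n$ and vanishes outside $[-1,1]^n$. For $\varepsilon>0$, put
$$
r_\xi(x,\nu)=r(x,\nu)+\varepsilon\sum_{i\ge1}2^{-i^2}\sum_{a\in\mathbb Z^n}\xi_{i,a,\nu}\,\psi(2^ix-a), \tag{3.9}
$$
where the $\xi_{i,a,\nu}$ are independent and uniform on $[0,1]$. The perturbation does not depend on $N$, and each of its $C^k$ norms is $O(\varepsilon)$.

**Theorem 3.3.** *Suppose that Assumptions 1–3 hold, and replace $r$ by $r_\xi$. Almost surely, for every $z\in\Omega_g$ and every aperiodic policy $u$, there is $C$ such that*
$$
\Delta_N(u)\ge\exp\big(-CN^{n/(n+2)}\big)\qquad\text{for infinitely many } N .
$$

*Proof.* Fix $N$, a state $x\in\mathbb X_N\cap\Omega$ and a control $\nu$. Choose $i$ with $2N<2^i\le4N$, and $a$ with $\psi(2^ix-a)=1$. The support of this bump contains no other point of $\mathbb X_N$. In the $N$-th control problem, $\xi_{i,a,\nu}$ therefore affects only the number $w=r_\xi(x,\nu)$. Condition on all other coefficients. Then $w$ is uniform on an interval of length $\varepsilon2^{-i^2}$.

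Let $U'$ be the value function when $\nu$ is forbidden at $x$. Put
$$
w^*=U'(x)-\mathbf E_x^\nu\Big[\int_0^h\phi(z^N(t),\nu)\,dt+\lambda U'(Z_1)\Big].
$$
Neither $U'$ nor $w^*$ depends on $w$.

If $w\ge w^*$, then $U'$ solves the unrestricted Bellman equation. Thus $U_N=U'$ and $A_N(x,\nu)=w-w^*$.

If $w<w^*$, put $W=U'-U_N\ge0$. Using $\nu$ at $x$ shows that $W(x)\ge w^*-w$. At every other state, the two Bellman equations give $W\le\lambda\sup W$. Hence $\sup W=W(x)$. For $\nu'\ne\nu$ it follows that
$$
A_N(x,\nu')\ge U'(x)-\lambda W(x)-U_N(x)\ge(1-\lambda)(w^*-w).
$$

Put $\epsilon_N=\exp(-N^{n/(n+2)})$. If both $\nu$ and another control have a loss below $\epsilon_N$ at $x$, the two cases show that $|w-w^*|\le\epsilon_N/(1-\lambda)$. This event has probability at most $C\epsilon_N\exp(C\log^2N)$.

There are $O(N^n)$ pairs $(x,\nu)$, so the probabilities are summable over $x$, $\nu$ and $N$. By the Borel–Cantelli lemma, almost surely no state in $\mathbb X_N\cap\Omega$ has such a near tie once $N$ is large. Then (T) holds for all $z$ and $u$, and Theorem 3.2(2) applies. ∎

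## 4. Examples

The lower bounds came from packing the trajectory into a bounded set. To match them, we construct well separated trajectories and then choose costs for which they are optimal.

### 4.1. Costs for a prescribed trajectory

Let $u$ be a policy whose trajectory either consists of distinct points or is periodic. In the periodic case, the index $j$ below runs over one least period and the radii are all equal. Suppose that $1\ge\rho_0\ge\rho_1\ge\dots>0$ and that
$$
\text{the open balls } B(\tilde z_j,4\rho_j) \text{ are pairwise disjoint.} \tag{4.1}
$$
Choose points $z_j'$ with $|z_j'-\tilde z_j|=2\rho_j$ and weights $w_j\in(0,1]$. Put $\phi=0$ and
$$
r(x,\nu)=\sum_j w_j\Big[\mathbf 1_{\{\nu\ne u_j\}}\big(\rho_j-|x-\tilde z_j|\big)^++\mathbf 1_{\{\nu=u_j\}}\big(\rho_j-|x-z_j'|\big)^+\Big]. \tag{4.2}
$$
The bumps are positive on disjoint sets. Thus $r$ is $1$-Lipschitz, takes values in $[0,1]$, and satisfies $\min_\nu r(x,\nu)=0$ everywhere. It follows that $U_N=\widetilde U=0$ and $A_N=\widetilde A=r$.

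The policy $u$ has zero cost for the ODE, and any other policy pays at its first deviation. So $u$ is uniquely optimal. Moreover,
$$
\Delta_N(u)\le\sum_{k\ge0}\lambda^k\,\mathbf P^u(|Z_k-\tilde z_k|\ge\rho_k). \tag{4.3}
$$

**Lemma 4.1.** *Suppose that the points $\tilde z_k$ are distinct, that $\rho_k\to0$, and that all weights equal $1$. Suppose also that, for large $N$,*
$$
\mathbf P^u(|Z_k-\tilde z_k|\ge\rho_k)\le C(k+1)e^{-cN\rho_k^2}\qquad\text{for all } k. \tag{4.4}
$$
*If $m=m(N)$ satisfies $N\rho_m^2\asymp m$ and $m/\log N\to\infty$, then for large $N$,*
$$
e^{-Cm}\le\Delta_N\le\Delta_N(u)\le e^{-cm}.
$$
*If $\rho_s\ge cs^{-q/n}$ for $s\ge1$, with $q$ as in (3.6), then (M) and (T) hold.*

*Proof.* Splitting (4.3) at $k=m$ gives $\Delta_N(u)\le C(e^{-cN\rho_m^2}+\lambda^m)$.

For the lower bound, note that $2R_0N^{-1/2}\le\rho_m\le\delta_0/2$ for large $N$. If a policy $v$ first differs from $u$ at $s\le m$, apply (3.1) to $\tilde z_0,\dots,\tilde z_s$. Otherwise apply it to $\tilde z_0,\dots,\tilde z_{m-1},z_m'$. In both cases (2.2) gives
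$$
\Delta_N(v)\ge\tfrac12\rho_m\lambda^me^{-C_0(m+4N\rho_m^2)}\ge e^{-Cm}.
$$

Under the last hypothesis, (M) holds with $y=\tilde z_s$. For $s\le4N^{n/(n+2)}$ we have $\rho_s\ge cN^{-1/2}$. Every $\nu\ne u_s$ then satisfies $r([\tilde z_s]_N,\nu)\ge\rho_s/2$ for large $N$, which gives (T). ∎

### 4.2. Independent birth-death processes

Let $\mathcal A=\{0,1\}^n$ and $\kappa=h^{-1}\log2$. Consider the mass action network
$$
\emptyset\xrightarrow{\ \kappa(1+\nu^{(i)})\ }S_i,\qquad S_i\xrightarrow{\ \kappa\ }\emptyset,\qquad i=1,\dots,n. \tag{4.5}
$$
The control sets each production rate to a low or a high value. Assumptions 1 and 2 hold with $\Omega=(\frac12,3)^n$, $\Omega_g=[1,2]^n$ and $L=0$. With $\mathbf 1=(1,\dots,1)$ and $\mathbf 0=(0,\dots,0)$, the trajectory obeys
$$
\tilde z_{k+1}-\mathbf 1=\tfrac12(\tilde z_k-\mathbf 1+u_k). \tag{4.6}
$$

Under an open loop policy, each copy number at time $t_k$ is the sum of a binomial variable and an independent Poisson variable [10]. Its mean is at most $3N$, and $|\mathbf E Z_k-\tilde z_k|\le N^{-1/2}$. Bernstein's inequality gives
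$$
\mathbf P^u(|Z_k-\tilde z_k|\ge\rho)\le Ce^{-c_1N\rho^2}\qquad(0<\rho\le1), \tag{4.7}
$$
where $C$ and $c_1$ depend only on $n$.

**Lemma 4.2.** *For every $0<d<n$ there are $z\in[1,2]^n$, an aperiodic policy $u$ and $c_2\in(0,1]$ such that*
$$
|\tilde z_j-\tilde z_k|\ge c_2(j+1)^{-1/d}\qquad\text{for all } 0\le j<k .
$$

*Proof.* Choose an integer $a\ge2$ with $na^2/(a+2)^2\ge d$. We regard the controls as letters.

*Construction.* A *cell* consists of $a$ arbitrary letters followed by $\mathbf 1$. The *marker* is the word $\mathbf 0^{a+1}\mathbf 1$. A *block of size $m$* is a marker followed by $m$ cells. There are $2^{nam}$ such blocks, each of length at most $(a+2)(m+1)$.

For $m\ge1$, let *epoch $m$* be a de Bruijn sequence of order $a$ whose symbols are the blocks of size $m$. This is a finite sequence in which every $a$-tuple of these blocks occurs consecutively exactly once [5]. It has at least $2^{na^2m}$ letters. Let $u$ be the concatenation of epochs $1,2,\dots$.

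The word $\mathbf 0^{a+1}$ occurs in $u$ only at the start of a block. The distances between consecutive occurrences are unbounded, so $u$ is aperiodic. Moreover, any $a$ consecutive blocks followed by a marker occur only once in $u$. If their sizes agree, this is the de Bruijn property. If not, they contain the unique place where some size $m$ is followed by size $m+1$.

Extend $u$ to negative indices by repeating the word $\mathbf 0^{a+2}\mathbf 1$, with $u_{-1}=\mathbf 1$. Then
$$
\tilde z_k=\mathbf 1+\sum_{i\ge1}2^{-i}u_{k-i} \tag{4.8}
$$
solves (4.6). Take $z=\tilde z_0$.

*Common pasts.* Fix $0\le j<k$, and let $I\ge1$ be the least index with $u_{j-I}\ne u_{k-I}$. The word $\mathbf 0^{a+2}\mathbf 1$ ends at position $-1$ and at no later position. Hence $I\le j+a+3$.

For $j\ge1$, let $m$ be the epoch containing $u_{j-1}$, and put $\ell=(a+2)^2(m+1)$. If $j\ge\ell$, then $u_{j-\ell}\cdots u_{j-1}$ contains $a+1$ consecutive complete blocks. It therefore occurs only once in $u$, and $I\le\ell$. If $j<\ell$, then $I\le\ell+a+3$.

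Since $j\ge2^{na^2(m-1)}$, we obtain in all cases, including $j=0$,
$$
I\le\frac{(a+2)^2}{na^2}\log_2(j+1)+C\le\frac1d\log_2(j+1)+C .
$$

*Separation.* In some coordinate, the binary expansions (4.8) of $\tilde z_j$ and $\tilde z_k$ first differ at digit $I$. Every $a+3$ consecutive letters include $\mathbf 1$. The expansion whose $I$-th digit is $1$ therefore has another $1$ among its next $a+3$ digits. The digits after position $I$ in the other expansion contribute at most $2^{-I}$. Thus $|\tilde z_j-\tilde z_k|\ge2^{-I-a-3}$, which proves the claim. ∎

**Theorem 4.1.** *Consider the network (4.5) with any $\beta>0$. In each of the following cases there are an initial state and a bounded Lipschitz cost with a uniquely optimal policy $u$ as described.*

1. *For every integer $b\ge1$, one can have $p(u)=2\cdot3^{nb-1}$ and*
$$
\Delta_N(u)\le C\exp\big(-c\,p(u)^{-2/n}N\big),
$$
*where $c$ and $C$ do not depend on $b$.*
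2. *For every positive sequence $a_N=o(N)$, one can have $u$ aperiodic and $\Delta_N(u)\le Ce^{-a_N}$.*
3. *For every $0<\sigma<n/(n+2)$, one can have $u$ aperiodic and, for all large $N$,*
$$
\exp(-CN^\sigma)\le\Delta_N\le\Delta_N(u)\le\exp(-cN^\sigma).
$$
*If $\sigma>n/(2n+2)$, this example satisfies (M) and (T).*

*Proof.*

1. Put $H=3^{nb}$ and $\omega=(1,3^b,\dots,3^{(n-1)b})$. Let $x_k$ be the residue of $2^{-k}$ modulo $H$. Define $\tilde z_k=\mathbf 1+\{x_k\omega/H\}$, where the braces denote fractional parts. Since $2x_{k+1}\equiv x_k$, equation (4.6) holds for a unique $u_k\in\{0,1\}^n$.

   The number $2$ is a primitive root modulo every power of $3$. So the trajectory has least period $2H/3$, and $u$ is periodic. By the contraction in (4.6), every period of $u$ is a period of this trajectory. Hence $p(u)=2H/3$.

   Let $\|\cdot\|$ denote the distance to $\mathbb Z$, and let $x\not\equiv0$ modulo $H$. Suppose that $\|3^{ib}x/H\|<3^{-b}/2$ for all $0\le i<n$. Then each multiplication by $3^b$ multiplies this distance by exactly $3^b$. This gives $0=\|x\|=H\|x/H\|\ge1$, which is impossible. Distinct points of the trajectory are therefore at least $3^{-b}/2$ apart.

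   Use (4.2) with $\rho_j=3^{-b}/16$ and $w_j=1$. The bound follows from (4.3) and (4.7).

2. Take $u$ from Lemma 4.2, for any $d<n$, and put $\rho_j=c_2(j+1)^{-1/d}/8$. Then (4.1) holds. The $j$-th term of $r(Z_k,u_k)$ vanishes unless $|Z_k-\tilde z_k|\ge\rho_j$. By (2.2) and (4.7),
   $$
   \Delta_N(u)\le C\sum_j w_je^{-c_1N\rho_j^2}.
   $$
   It remains to choose
   $$
   w_j=2^{-j}\min\Big\{1,\ \inf_N\exp(c_1N\rho_j^2-a_N)\Big\}.
   $$
   These weights are positive because $a_N=o(N)$.

3. Use the same policy and radii with $d=2\sigma/(1-\sigma)<n$, and take $w_j=1$. For $m=\lceil N^\sigma\rceil$ we have $N\rho_m^2\asymp m$, so Lemma 4.1 applies. The exponent $q=n/d$ satisfies (3.6) exactly when $\sigma>n/(2n+2)$. ∎

### 4.3. The critical exponent

With rates that are only Lipschitz, the process can be passed along a sequence of shrinking cubes that fills a box. This attains the exponent of Theorem 3.2.

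**Theorem 4.2.** *For every $n\ge1$ there is a model satisfying Assumptions 1–3 with a uniquely optimal aperiodic policy $u$, such that (M) and (T) hold and*
$$
\log\frac1{\Delta_N}\asymp\log\frac1{\Delta_N(u)}\asymp\frac{N^{n/(n+2)}}{(\log N)^{4/(n+2)}} .
$$

*Proof.* *The cubes.* Place slabs with cross-section $[0,1]^{n-1}$ side by side along the first coordinate axis. Slab $i$, for $i\ge i_0$, consists of $2\lceil2^i/i^2\rceil$ layers of cubes with side $2^{-i}$. The total thickness is finite.

Enumerate the cubes slab by slab and layer by layer. Within a slab, follow one snake-shaped path through the cross-section, starting at the corner on the axis, alternately forwards and backwards. The number of layers is even, so the enumeration of each slab ends at that corner. Consecutive cubes therefore always touch.

Let $x_k$ and $d_k$ be the centre and the side of cube $k$, for $k\ge0$. The slabs up to index $i$ contain $\asymp2^{ni}/i^2$ cubes, so
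$$
d_k\asymp(k\log^2k)^{-1/n}\qquad(k\ge2).
$$
Put $\rho_k=d_k/10$ and $b_k=2\sqrt n\,d_k$. Cube $k$ lies in $B(x_{k+1},b_k)$.

*The dynamics.* Take $i_0$ so large that, for cube $k$ in slab $i$, the ball $B(x_{k+1},2b_k)$ meets only balls of this family that belong to slabs $i-2,\dots,i+2$. Each ball then meets a bounded number of the others. We can thus colour the indices $k$ with finitely many colours so that balls of the same colour are disjoint.

A control $\nu$ consists of a colour and a bit. With $\chi(t)=\min\{1,(2-t)^+\}$ and $e^{\kappa h}=160\sqrt n$, define
$$
F^\nu(x)=-\kappa\sum_{k\text{ of the colour of }\nu}\chi\Big(\frac{|x-x_{k+1}|}{b_k}\Big)(x-x_{k+1}).
$$
The summands are uniformly bounded, uniformly Lipschitz, and nonzero on disjoint sets. Hence $F^\nu$ is bounded and Lipschitz.

Let $\mathcal L$ consist of the unit coordinate vectors and their negatives. On $N^{-1}\mathbb Z^n$, use the rates $N\eta^\nu$ with
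$$
\eta^\nu(x,l)=1+(l\cdot F^\nu(x))^+ .
$$
Their drift is $F^\nu$. Let $\Omega_g$ be a closed ball containing the supports of all $F^\nu$, and let $\Omega$ be a larger open ball. Then Assumptions 1 and 2 hold. Choose $\beta>L$.

*The policy.* Let $u_k$ consist of the colour of $k$ and the $k$-th term of an aperiodic binary sequence. Start at $z=x_0$. During stage $k$, the flow contracts $B(x_{k+1},b_k)$ towards its centre by the factor $e^{-\kappa h}$. The image has radius $d_k/80\le\rho_{k+1}/4$. By induction, $|\tilde z_k-x_k|\le\rho_k/4$. Hence (4.1) holds, and
$$
\Phi_h^{u_k}\big(B(\tilde z_k,\rho_k)\big)\subseteq B(\tilde z_{k+1},\rho_{k+1}/2).
$$

The martingale part of $z^N$ has jumps of size $1/N$ at a total rate $O(N)$. The exponential martingale inequality and Gronwall's lemma, as in [4], give
$$
\mathbf P_x^\nu\big(|Z_1-\Phi_h^\nu(x)|\ge\rho\big)\le Ce^{-cN\rho^2}\qquad(0<\rho\le1),
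$$
uniformly in $x$ and $\nu$. For large $N$ we have $Z_0\in B(\tilde z_0,\rho_0)$. Summing over the first stage $s\le k$ with $Z_s\notin B(\tilde z_s,\rho_s)$ proves (4.4).

Use the cost (4.2) with $w_j=1$. The choice
$$
m=\big\lceil N^{n/(n+2)}(\log N)^{-4/(n+2)}\big\rceil
$$
satisfies $N\rho_m^2\asymp m$. Also $\rho_s\ge cs^{-q/n}$ with $q=5/4$, which satisfies (3.6). Lemma 4.1 completes the proof. ∎

## 5. Conclusions and future directions

With non-degenerate noise and a unique optimum, the convergence in [18, Theorem 3.4] can be exponentially fast, in terms of the optimality gap, only for eventually periodic schedules. For aperiodic schedules that satisfy the margin condition, the best possible stretched exponent is $n/(n+2)$.

Three questions remain open here. First, a factor $(\log N)^{4/(n+2)}$ separates Theorems 3.2 and 4.2. Second, the aperiodic examples have infinitely many switching regions, and a smaller exponent may hold for finitely many smooth switching surfaces. Third, the examples establish sharpness under (M) and (T), but not for the randomly perturbed costs of Theorem 3.3.

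## Appendix A. A technical lemma

Lemma 3.1 follows from an estimate for a single time interval.

**Lemma A.1.** *There are $R,b_0,C>0$ such that the following holds for large $N$. Let $0<T\le h$, and let $\varphi:[0,T]\to\mathbb R^n$ be a $C^1$ path within distance $\gamma$ of $\Omega_g$. Suppose that $\varphi(0)=x\in\mathbb X_N$ and $|\dot\varphi-F^\nu(\varphi)|\le b\le b_0$. Then*
$$
\mathbf P_x^\nu\big(|z^N(T)-\varphi(T)|\le R\sqrt{T/N}\big)\ge e^{-C(1+NTb^2)}.
$$

*Proof.* Since $\mathcal L$ spans $\mathbb R^n$, we can write $\dot\varphi-F^\nu(\varphi)=\sum_l c_l(t)\,l$ with continuous coefficients satisfying $|c_l|\le Cb$. Choose $b_0$ so that $|c_l|\le\eta_0/2$.

Under a new law $\mathbf Q$, let the jumps of the different types occur as independent Poisson processes with intensities
$$
\alpha_l(t)=N\big(\eta^\nu(\varphi(t),l)+c_l(t)\big).
$$
Then $z^N-\varphi$ is a martingale whose second moment at time $T$ is at most $CT/N$. By Doob's inequality, we can fix $R\ge h^{-1/2}$ so that the event
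$$
E=\Big\{\sup_{t\le T}|z^N(t)-\varphi(t)|\le R\sqrt{T/N}\Big\}
$$
satisfies $\mathbf Q(E)\ge1/2$.

Let $\tau$ be the minimum of $T$ and the exit time from this tube. For large $N$ the tube lies in $\Omega$. Before $\tau$, the original intensities $f_l$ satisfy
$$
f_l\ge N\eta_0/2,\qquad |\alpha_l-f_l|\le CN\big(b+\sqrt{T/N}\big)+C.
$$
By Girsanov's formula for jump processes, the relative entropy $\mathcal H$ of the stopped law under $\mathbf Q$ with respect to the stopped law under $\mathbf P_x^\nu$ satisfies
$$
\mathcal H=\mathbf E_{\mathbf Q}\int_0^\tau\sum_l\Big(\alpha_l\log\frac{\alpha_l}{f_l}-\alpha_l+f_l\Big)dt
\le\mathbf E_{\mathbf Q}\int_0^\tau\sum_l\frac{(\alpha_l-f_l)^2}{f_l}\,dt\le C(1+NTb^2).
$$
The event $E$ is determined by the stopped path. The entropy inequality
$$
\mathcal H\ge\mathbf Q(E)\log\frac1{\mathbf P_x^\nu(E)}-\log2
$$
now gives the claim. ∎

*Proof of Lemma 3.1.* Put $R_0=R\sqrt h\ge1$, so that $|Z_0-y_0|\le R_0N^{-1/2}$. Suppose that $Z_k=x$ with $|x-y_k|\le R_0N^{-1/2}$. The path
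$$
\varphi(t)=\Phi_t^{v_k}(y_k)+\Big(1-\frac th\Big)(x-y_k)+\frac th\,e_k,\qquad 0\le t\le h, \tag{A.1}
$$
runs from $x$ to $y_{k+1}$. It satisfies
$$
|\dot\varphi-F^{v_k}(\varphi)|\le b:=C\big(N^{-1/2}+|e_k|\big).
$$
For small $\delta_0$ and large $N$, we have $b\le b_0/2$, and the path stays within $\gamma/2$ of $\Omega_g$. By Lemma A.1, the conditional probability of $|Z_{k+1}-y_{k+1}|\le R_0N^{-1/2}$ is at least $e^{-C(1+N|e_k|^2)}$. The Markov property gives (3.1).

For (3.2) we refine the last stage. Let $T_0$ be a large constant, and let $I$ be the largest integer with $Nh2^{-I}\ge T_0$. Divide the stage into consecutive intervals of lengths $h/2,h/4,\dots,h2^{-I}$, followed by a remainder of length $h2^{-I}$.

Consider one of the first $I$ intervals, of length $T$. Suppose that at its start the process is within $R\sqrt{2T/N}$ of the path (A.1). Add to the path a linear correction that starts at this discrepancy and vanishes at the end of the interval. This increases $b$ by at most $C/\sqrt{NT}$, which is at most $b_0/2$ when $T_0$ is large. For large $N$, the corrected path stays within $\gamma$ of $\Omega_g$.

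By Lemma A.1, the process ends the interval within $R\sqrt{T/N}$ of the path (A.1) with probability at least $e^{-C(1+NTb^2)}$. This is the starting condition for the next interval. Since $I=O(\log N)$, all $I$ steps succeed with probability at least $N^{-C}e^{-CN|e_{m-1}|^2}$.

The process is then within $O(1/N)$ of $[y_m]_N$, and the remaining time lies between $T_0/N$ and $2T_0/N$. By Assumption 1, a sequence of boundedly many jumps leads to $[y_m]_N$. All rates along this sequence lie between $cN$ and $CN$. The probability that exactly these jumps occur in the remaining time is therefore bounded below by a positive constant. This proves (3.2). ∎
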